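# A Sharp Penalty-Growth Threshold for Constrained SPSA on Tame Nonconvex Problems with Finite-Variance Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalty-function SPSA algorithm of Wang and Spall, with either the quadratic penalty or an augmented Lagrangian with a fixed multiplier vector. The step size, perturbation size and penalty parameter have orders $n^{-\alpha}$, $n^{-\gamma}$ and $n^{\eta}$, where $0<\eta<\alpha\le1$ and $\alpha+2\gamma>1$. The cost and constraints are smooth and tame (for example, polynomial or real analytic), and the noise has bounded conditional variance. If $3\alpha-2\gamma-\eta/2>2$, almost every bounded, asymptotically feasible run converges to a single approximate Karush–Kuhn–Tucker point. This needs no convexity, uniqueness or constraint qualification. For $1/2<\alpha<1$ the threshold is exact, apart from the case of equality. Below it, we construct a polynomial problem in three variables on which bounded, asymptotically feasible runs oscillate forever.

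## 1 Introduction

Consider the problem

$$\min_{\theta\in G}L(\theta),\qquad G=\{\theta\in\mathbb R^d:q_j(\theta)\le0,\ j=1,\dots,s\},\tag{1}$$

where the $q_j$ are known and $L$ can only be measured with noise. Wang and Spall [1] combined simultaneous perturbation stochastic approximation (SPSA) [2] with a penalty parameter $r_n\to\infty$. Their Theorem 3.2 asserts almost sure convergence to the solution $\theta^*$. It assumes that $\theta^*$ is unique, that each penalized cost eventually has only one stationary point, and that the gradients satisfy global sign conditions relative to $\theta^*$. Problems with several local solutions, or a continuum of them, are excluded.

Other almost sure results for constrained stochastic approximation include [3] and the projected and switching forms of SPSA [4, 5]. Choudhary et al. [6] prove convergence to the set of Karush–Kuhn–Tucker (KKT) points, and note that convergence to one point needs a further isolation assumption. Ye and Na [7] treat derivative-free problems with equality constraints and full-rank Jacobians. Curtis, Guo and Robinson [8] analyze a stochastic quadratic penalty method with diverging parameter, and bound the expected KKT residual under a constraint regularity condition.

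Convergence to a single point among nonisolated solutions is known for a *fixed* analytic objective [9, 10]. Dereich and Kassing [10] obtain it for steps $n^{-\alpha}$ and noise of size $n^\gamma$ when $3\alpha-2\gamma>2$, under a moment condition. Tao [11] obtains it for a deterministic variable-smoothing method with tame data. These results do not cover a noisy recursion whose objective becomes arbitrarily stiff.

We determine how fast the penalty may grow in that situation. The decisive condition is

$$3\alpha-2\gamma-\frac\eta2>2.\tag{2}$$

Assume tame smooth data, finite-variance noise, $0<\eta<\alpha\le1$ and $\alpha+2\gamma>1$. Theorem 3.2 shows that, under (2), bounded and asymptotically feasible iterates converge. Theorem 4.1 shows that this is false when $1/2<\alpha<1$ and (2) is strictly reversed, even though the noise condition of [1] holds. To our knowledge both statements are new. The hypotheses here and in [1] are not nested, since [1] allows non-tame data and more general gains.

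The penalized cost has curvature of order $r_n$, but only $\sqrt{r_n}$ enters (2). The proof explains this by building a companion sequence along which the *negative* curvature is $O(\sqrt{r_n})$. The companion is pulled toward the iterates, as in the nudging method of data assimilation [12], with a gain that adapts to its multiplier estimate. We then apply a deterministic lemma that uses the curves of least slope from Kurdyka [13] and D'Acunto and Kurdyka [14]. The lemma's treatment of moving level sets is related to the tame sweeping processes of Daniilidis and Drusvyatskiy [15].

## 2 Constrained SPSA Algorithms

### 2.1 Penalty Functions

Write $g=\nabla L$ and $q=(q_1,\dots,q_s)$, and let $[\cdot]_+$ be the componentwise positive part. Fix $\lambda\in\mathbb R^s_+$ and define

$$\mu(\theta,r)=[\lambda+rq(\theta)]_+,\qquad F(\theta,r)=L(\theta)+\frac{\|\mu(\theta,r)\|^2}{2r},\qquad P(\theta)=\tfrac12\|[q(\theta)]_+\|^2.$$

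Up to a term independent of $\theta$, $F$ is the augmented Lagrangian. For $\lambda=0$ it is $L+rP$. Its gradient in $\theta$ is $\nabla F=g+Dq^T\mu$.

Suppose $g$ and $Dq$ are locally Lipschitz. On any ball, uniformly in $r\ge1$,

$$F=rP+O(1),\qquad\nabla F=r\nabla P+O(1),\tag{3}$$

and $\nabla F$ has Lipschitz constant $O(r)$. Also, $\|\mu(\theta,r)\|/r$ is nonincreasing in $r$.

### 2.2 The Algorithm

Let $a_n=a_1n^{-\alpha}$, $c_n=c_1n^{-\gamma}$ and $r_n=r_1n^\eta$, with $a_1,c_1,r_1,\gamma>0$. Starting from any index $n_0\ge1$, the algorithm is

$$\theta_{n+1}=\theta_n-a_n\hat g_n-a_nDq(\theta_n)^T\mu(\theta_n,r_n),\tag{4}$$

$$\hat g_n=\frac{L(\theta_n+c_n\Delta_n)-L(\theta_n-c_n\Delta_n)+\epsilon_n}{2c_n}\,\Delta_n^{-1}.$$

Here $\epsilon_n$ is the difference of the two measurement errors, and $\Delta_n^{-1}$ is the componentwise reciprocal of the perturbation. Let $\mathcal F_n$ denote the history before step $n$.

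## 3 Convergence

### 3.1 Time-Varying Gradient Systems

*Definable* refers to a fixed o-minimal expansion of the real field. By [16], we may enlarge it so that all real powers of $t>0$ are definable. We use three standard facts [17].

- **(O.1)** A definable function on a half-line is eventually $C^1$ and monotone.
- **(O.2)** Every definable family of nonempty sets has a definable selection.
- **(O.3)** Given finitely many definable sets and functions in the $(\ell,t)$-plane, there are $T$ and definable $C^1$ functions $\ell_0<\dots<\ell_k$ on $(T,\infty)$ with the following property. Over $(T,\infty)$, each set is a union of graphs of the $\ell_i$ and of open *bands* delimited by them, and each function is $C^1$ on each band in its domain.

Call a function *summable* if it is nonnegative, definable and integrable on some half-line. By (O.1), summable functions tend to zero, and the speed of a bounded definable curve is summable. We need one consequence.

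- **(O.4)** Let $u,w\ge0$ be definable functions on a definable family of nonempty sets $X_t$. Suppose that along each definable curve $x(t)\in X_t$ we eventually have $u\le h(t)w$ for some summable $h$. Then a single summable $h$ works on all of $X_t$ for large $t$.

To see this, let $H(t)=\sup_{X_t}\min(1,u/w)$, with $0/0=0$. Select a definable curve on which this quantity is at least $H/2$. Then $H$ is summable. Hence eventually $H<1$ and $u\le Hw$ on $X_t$.

**Lemma 3.1.** *Let $B$ be a closed ball, and let $\Psi(\theta,t)$ be $C^1$ near $B\times[t_0,\infty)$ and definable on that set. Let $y:[t_0,\infty)\to B$ be locally Lipschitz, and put $D(t)=\|\nabla\Psi(y(t),t)\|$. Suppose that for some $\delta>0$ and some function $\varepsilon\ge0$,*

$$\|y'(t)+\nabla\Psi(y(t),t)\|\le\tfrac12D(t)+\varepsilon(t)\ \text{ a.e.},\qquad\int^\infty t^{1+\delta}\varepsilon(t)^2\,dt<\infty.$$

*Then $\int^\infty D\,dt<\infty$ and $y(t)$ converges.*

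*Proof.* All statements concern large $t$. Put $h_0=t^{-1-\delta}$ and $S=\{(\ell,t):\ell\in\Psi(B,t)\}$. Choose definably a point $p(\ell,t)$ minimizing $\|\nabla\Psi(\cdot,t)\|$ on $\{\theta\in B:\Psi(\theta,t)=\ell\}$. Let $m(\ell,t)$ be the minimum, and set $v(\ell,t)=\partial_t\Psi(p(\ell,t),t)$.

For a definable curve $\ell(t)$ in $S$, differentiating $\ell(t)=\Psi(p(\ell(t),t),t)$ gives

$$|\ell'-v(\ell,t)|\le m(\ell,t)\,\Big\|\frac d{dt}p(\ell(t),t)\Big\|.\tag{5}$$

The last factor is summable.

*Step 1: two uniform bounds.* Along a definable curve $\theta(t)\in B$, put $\ell(t)=\Psi(\theta(t),t)$. Then $|\ell'-\partial_t\Psi|\le\|\nabla\Psi\|\|\theta'\|$ and $m\le\|\nabla\Psi\|$. By (5) and (O.4), there is a summable $h$ with

$$|\partial_t\Psi(\theta,t)-v(\Psi(\theta,t),t)|\le h(t)\|\nabla\Psi(\theta,t)\|\qquad(\theta\in B).\tag{6}$$

Next let $\varphi$ be bounded, definable and $C^1$ on a band in $S$, with $\varphi_\ell\ge0$. Along a definable curve in the band,

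$$\varphi_t+v\varphi_\ell=\frac d{dt}\varphi(\ell(t),t)+(v-\ell')\varphi_\ell.$$

So (5) and (O.4) give a summable $h_\varphi$ with

$$|\varphi_t+v\varphi_\ell|\le h_\varphi(t)(1+m\varphi_\ell).\tag{7}$$

*Step 2: a Lyapunov function.* Decompose $S$ so that on each band $p$ is $C^1$, each $\partial_\ell p_j$ has a constant sign $\sigma_j$, and $\|\partial_\ell p\|_1-1/h_0$ has a constant sign. On a band, $\Gamma=\sum_j\sigma_jp_j$ is bounded. Differentiating $\Psi(p,t)=\ell$ in $\ell$ shows that

$$\Gamma_\ell=\|\partial_\ell p\|_1\ge1/m.$$

Let $\ell_-(t)$ be the lower edge of the band. Take $\varphi=\Gamma$ if $\Gamma_\ell\le1/h_0$, and $\varphi=(\ell-\ell_-)/h_0$ otherwise. In both cases $\varphi_\ell=\min(\Gamma_\ell,1/h_0)$, so $\varphi$ is bounded. Let $h_1$ be the sum of the corresponding $h_\varphi$, and put $h_*=h_0+8(h+h_1)$.

Refine the decomposition so that each band is either *steep* ($m>h_*$) or *flat* ($m\le h_*$).

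- On a steep band keep $\varphi$. There $m\varphi_\ell\ge1$.
- On a flat band replace $\varphi$ by $(\ell-\ell_-)/h_*$, using the new lower edge. This function is bounded because $\Gamma_\ell\ge1/h_*$, and it satisfies $m\varphi_\ell\le1$.

Thus on flat bands the right side of (7) is summable.

On every band $0\le\varphi_\ell\le1/h_0$, and by (7) $\varphi_t$ is bounded on bounded time intervals. The edges are $C^1$ graphs, so $\varphi$ extends to a locally Lipschitz function on the closed band. Add to each $\varphi$ a bounded definable function of $t$ so that the values match on common edges. This produces a bounded, definable, locally Lipschitz function $\Phi$ on $S$. If there are no bands, take $\Phi=0$.

*Step 3: descent.* Put $f(t)=\Psi(y(t),t)$ and $V(t)=\Phi(f(t),t)$. We have $D\ge m(f,t)$, and by (6),

$$f'-v(f,t)\le-\tfrac12D^2+D(\varepsilon+h)\quad\text{a.e.}\tag{8}$$

Below, $H$ denotes a summable function that may change from line to line. Inside a band,

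$$V'\le\varphi_\ell(f'-v)+|\varphi_t+v\varphi_\ell|+H.$$

In a steep band, $h+h_1\le D/8$ and $D\varphi_\ell\ge1$. Using (7), (8) and $D\varepsilon\le D^2/8+2\varepsilon^2$, we get

$$V'\le-\tfrac14\varphi_\ell D^2+2\varepsilon^2/h_0+H\le-\tfrac14D+2\varepsilon^2/h_0+H.$$

In a flat band, use also $Dh\le D^2/8+2h^2$ and $D^2/h_*\ge D-h_*/4$. Then

$$V'\le\frac{-D^2/4+2\varepsilon^2+2h^2}{h_*}+H\le-\tfrac14D+2\varepsilon^2/h_0+H.$$

Finally, for almost every $t$ at which $f(t)$ equals an edge $\ell_i(t)$, we have $f'=\ell_i'$ and $V'=\frac d{dt}\Phi(\ell_i(t),t)\le H$. At such times (5) and (8) give $D\le2\varepsilon+H$.

Since $\varepsilon\le h_0+\varepsilon^2/h_0$, in all cases $V'+D/4\le2\varepsilon^2/h_0+H$. As $V$ is bounded, $D$ is integrable. So is $\|y'\|\le3D/2+\varepsilon$. □

### 3.2 Convergence Theorem

We make the following assumptions.

- **(H.1)** $L$ is $C^2$ with locally Lipschitz Hessian. Each $q_j$ is $C^1$ with locally Lipschitz gradient.
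- **(H.2)** $L$ and $q$ are *tame*: their restrictions to closed balls are definable. This includes semialgebraic and real-analytic functions.
- **(H.3)** $\Delta_n$ is independent of $\mathcal F_n$. Its components are independent and symmetric, with $|\Delta_{ni}|$ and $E\Delta_{ni}^{-2}$ bounded by a constant.
- **(H.4)** $E[\epsilon_n|\mathcal F_n,\Delta_n]=0$ and $E[\epsilon_n^2|\mathcal F_n,\Delta_n]\le\sigma^2(\theta_n)$, for a locally bounded function $\sigma$.
- **(H.5)** $0<\eta<\alpha\le1$, $\alpha+2\gamma>1$, and (2) holds.

**Theorem 3.2.** *Assume (H.1)–(H.5). The following hold almost surely on the event $\{\sup_n\|\theta_n\|<\infty\}$.*

*(i) If $P$ has no stationary point outside $G$, then $P(\theta_n)\to0$.*

*(ii) If $P(\theta_n)\to0$, then $\theta_n$ converges to a point $\theta_\infty\in G$. Moreover, there are $y^i\to\theta_\infty$ and $\mu^i\in\mathbb R^s_+$ such that*

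$$g(y^i)+Dq(y^i)^T\mu^i\to0,\qquad\mu^i_j=0\ \text{ whenever }q_j(\theta_\infty)<0.\tag{9}$$

*(iii) The limit in (ii) is a KKT point if the Mangasarian–Fromovitz condition holds there. If $L$ and the $q_j$ are convex, it solves (1) without any constraint qualification.*

Property (9) is the approximate KKT condition of [18].

*Proof.* Fix $R$, and let $B$ be the ball of radius $R+1$ about the origin. The letter $C$ denotes constants that depend on $R$, and after Step 2 also on the sample path. Write $F_n=F(\cdot,r_n)$, $\mu_n=\mu(\cdot,r_n)$ and $T_n\theta=\theta-a_n\nabla F_n(\theta)$.

By Taylor's formula and (H.3)–(H.4), as in [2], on $\{\|\theta_n\|\le R\}$ we have

$$\theta_{n+1}=T_n\theta_n-a_n(b_n+\xi_n),$$

where $b_n$ is $\mathcal F_n$-measurable and

$$\|b_n\|\le Cc_n^2,\qquad E[\xi_n|\mathcal F_n]=0,\qquad E[\|\xi_n\|^2|\mathcal F_n]\le Cc_n^{-2}.$$

*Step 1: expansion of one step.* Let $\theta,y\in B$, and put $x=\theta-y$ and $\nu=\mu_n(\theta)-\mu_n(y)$. Then

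$$\nabla F_n(\theta)-\nabla F_n(y)=Dq(\theta)^T\nu+\rho,\qquad\|\rho\|\le C(1+\|\mu_n(y)\|)\|x\|.$$

The positive part is monotone and 1-Lipschitz, so $\langle\nu,q(\theta)-q(y)\rangle\ge\|\nu\|^2/r_n$. Since $Dq(\theta)x=q(\theta)-q(y)+O(\|x\|^2)$,

$$\langle x,Dq(\theta)^T\nu\rangle\ge\frac{\|\nu\|^2}{r_n}-C\|\nu\|\|x\|^2\ge\frac{\|\nu\|^2}{2r_n}-Cr_n\|x\|^4.$$

Now expand $\|T_n\theta-T_ny\|^2$. Because $a_nr_n\to0$, the term $Ca_n^2\|\nu\|^2$ is absorbed by $-a_n\|\nu\|^2/r_n$. Also $a_n(1+\|\mu_n(y)\|)\le1$ for large $n$. Hence there is a constant $K>0$ such that, for large $n$,

$$\|T_n\theta-T_ny\|^2\le\Big(1+Ka_n\big(\sqrt{r_n}+\|\mu_n(y)\|+r_n\|x\|^2\big)\Big)\|x\|^2.\tag{10}$$

*Step 2: the companion sequence.* Fix a large $N$ and set $y_N=\theta_N$. With $x_n=\theta_n-y_n$, define

$$k_n=Ka_n\big(\sqrt{r_n}+\|\mu_n(y_n)\|+r_n\|x_n\|^2\big),$$

$$y_{n+1}=T_ny_n+e_n,\qquad e_n=k_n(T_n\theta_n-T_ny_n).$$

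Let $\tau$ be the first $n\ge N$ with $\|\theta_n\|>R$ or $\|x_n\|>1$. For $n<\tau$ we have $k_n\le Ca_nr_n\le1$, and $\|e_n\|\le2k_n\|x_n\|$ by (10). Moreover,

$$x_{n+1}=(1-k_n)(T_n\theta_n-T_ny_n)-a_n(b_n+\xi_n).$$

Using (10), the inequality $(1-k)^2(1+k)\le1-k$ and Young's inequality, we obtain

$$E[\|x_{n+1}\|^2|\mathcal F_n]\le(1-k_n/2)\|x_n\|^2+C\big(a_nc_n^4r_n^{-1/2}+a_n^2c_n^{-2}\big).$$

By (H.5), we can choose $\delta>0$ smaller than each of

$$3\alpha-2\gamma-\eta/2-2,\qquad2(\alpha+2\gamma-1),\qquad2(\alpha-\eta).$$

Put $\omega=1+\delta-\alpha+\eta/2$ and $Z_n=n^\omega\|x_n\|^2$. Since $nk_n\ge Kna_n\sqrt{r_n}\to\infty$, for $n<\tau$ we have

$$E[Z_{n+1}|\mathcal F_n]\le(1-k_n/4)Z_n+u_n,$$

$$u_n=C\big(n^{1+\delta-2\alpha-4\gamma}+n^{1+\delta+\eta/2+2\gamma-3\alpha}\big).$$

The choice of $\delta$ gives $\sum u_n<\infty$. Thus

$$Z_{n\wedge\tau}+\frac14\sum_{N\le i<n\wedge\tau}k_iZ_i+\sum_{i\ge n}u_i$$

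is a nonnegative supermartingale with initial value $\sum_{i\ge N}u_i$.

If $\sup_n\|\theta_n\|\le R$ and $\tau<\infty$, then $Z_\tau>1$. By the maximal inequality this has probability at most $\sum_{i\ge N}u_i$, which tends to zero as $N\to\infty$. It therefore suffices to work on $\{\tau=\infty\}$. There, almost surely,

$$\sup_nn^\omega\|x_n\|^2<\infty,\qquad\sum_nn^\omega k_n\|x_n\|^2<\infty.\tag{11}$$

In particular $x_n\to0$. Since $\omega>\eta/2$, we also have $r_n\|x_n\|^2=o(\sqrt{r_n})$.

*Step 3: feasibility.* We have $e_n=o(a_nr_n)$, so (3) gives $y_{n+1}-y_n=-a_nr_n(\nabla P(y_n)+o(1))$. Hence

$$P(y_{n+1})-P(y_n)=-a_nr_n\big(\|\nabla P(y_n)\|^2+o(1)\big).$$

Under the hypothesis of (i), $\|\nabla P\|$ is bounded away from zero on $B\cap\{P\ge\varepsilon\}$ for each $\varepsilon>0$. Since $a_nr_n\to0$ and $\sum a_nr_n=\infty$, eventually $P(y_n)\le2\varepsilon$. This proves (i). From now on assume $P(\theta_n)\to0$, so that $P(y_n)\to0$.

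*Step 4: the multiplier estimates are $O(\sqrt{r_n})$.* First, $\|\nabla P\|\ge P$ at all points of $B$ where $P$ is small enough. Otherwise o-minimality and (O.2) give a definable curve $\theta(t)\in B$ with $P(\theta(t))=1/t$ and $\|\nabla P(\theta(t))\|<1/t$. Differentiating gives $\|\theta'\|>1/t$, which is not summable.

Put $H_n=F_n(y_n)-\min_BL+1$, so that $H_n\ge1$ and $\|\mu_n(y_n)\|^2\le2r_nH_n$. By (3) and the preceding paragraph, for large $n$,

$$\|\nabla F_n(y_n)\|\ge H_n-C.\tag{12}$$

The Lipschitz constant of $\nabla F_n$ on $B$ is eventually at most $1/a_n$. Therefore

$$F_n(y_{n+1})\le F_n(y_n)-\frac{a_n}2\|\nabla F_n(y_n)\|^2+\frac{\|e_n\|^2}{2a_n}.$$

Since $k_n\le Ca_n\sqrt{r_nH_n}$, the last term is at most $w_nH_n$, where $w_n=C\sqrt{r_n}\,k_n\|x_n\|^2$. By (11), $\sum w_n<\infty$.

Recall that $\|\mu\|/r$ is nonincreasing in $r$, and that $r_{n+1}/r_n\le1+1/n$. It follows that

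$$H_{n+1}\le\Big(1+\frac1n\Big)\Big[(1+w_n)H_n-\frac{a_n}2\|\nabla F_n(y_n)\|^2\Big].$$

By (12) and $a_n\ge a_1/n$, there is an $M$ such that the subtracted term is at least $H_n/n$ whenever $H_n\ge M$. In that case $H_{n+1}\le(1+2w_n)H_n$. Otherwise $H_{n+1}\le2M(1+w_n)$. Hence

$$\max(H_{n+1},2M)\le(1+2w_n)\max(H_n,2M),$$

and $H_n$ is bounded. Consequently $k_n\le Ca_n\sqrt{r_n}$, and (11) yields

$$\sum_nn^{1+\delta}\|e_n\|^2\le C\sum_nn^\omega k_n\|x_n\|^2<\infty.\tag{13}$$

*Step 5: convergence.* Interpolate the $y_n$ linearly to a curve $y(t)$. Let $a(t)=a_1t^{-\alpha}$, $r(t)=r_1t^\eta$ and $\Psi(\theta,t)=a(t)F(\theta,r(t))$. This function is $C^1$, and definable for $\theta\in B$. For $n<t<n+1$ we have $y'=-\nabla\Psi(y_n,n)+e_n$ and

$$\|\nabla\Psi(y(t),t)-\nabla\Psi(y_n,n)\|\le Cn^{\eta-\alpha}\|y'\|+Cn^{\eta-\alpha-1}.$$

So for large $n$,

$$\|y'+\nabla\Psi(y,t)\|\le\tfrac12\|\nabla\Psi(y,t)\|+2\|e_n\|+Cn^{\eta-\alpha-1}.$$

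By (13) and $\delta<2(\alpha-\eta)$, Lemma 3.1 applies. Thus $y_n$, and hence $\theta_n$, converges to a point $\theta_\infty$ with $P(\theta_\infty)=0$.

The lemma also gives $\int a(t)\|\nabla F(y(t),r(t))\|\,dt<\infty$, whereas $\int a(t)\,dt=\infty$. So $\nabla F(y(t_i),r(t_i))\to0$ along some $t_i\to\infty$. Taking $y^i=y(t_i)$ and $\mu^i=\mu(y^i,r(t_i))$, and discarding finitely many terms, proves (9).

For (iii), suppose that $\mu^i$ is unbounded. A limit point of $\mu^i/\|\mu^i\|$ along a diverging subsequence gives a vanishing nontrivial nonnegative combination of active constraint gradients. The Mangasarian–Fromovitz condition excludes this. So $\mu^i$ has a limit point, which is a KKT multiplier.

In the convex case, (9) gives for every $\theta\in G$

$$L(\theta)\ge L(y^i)+\langle\mu^i,q(y^i)\rangle-o(1)\ge L(y^i)-\frac{\|\lambda\|^2}{4r(t_i)}-o(1).$$

Hence $L(\theta)\ge L(\theta_\infty)$. □

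For the customary choice $\alpha=1$, $\gamma=1/6$, assumption (H.5) allows every $\eta\in(0,1)$. The only restriction on the growth of the penalty is then $a_nr_n\to0$, which is also required in [1].

### 3.3 Boundedness

Boundedness follows from the global Lipschitz assumption of [1] together with growth conditions.

**Proposition 3.3.** *Assume (H.1)–(H.5) and $\lambda=0$. Suppose that $g$ and $\nabla P$ are globally Lipschitz, that $\sigma^2(\theta)\le C(1+\|\theta\|^2)$, and that $P(\theta)\ge\kappa\|\theta\|^2-C$ for some $\kappa>0$. Then the iterates are almost surely bounded. If also $P$ has no stationary point outside $G$, they converge almost surely to a point of $G$ satisfying (9).*

*Proof.* For a suitable $C_0$ and large $n$, the function $U_n=P+L/r_n+C_0$ satisfies $U_n(\theta)\ge\frac\kappa2(1+\|\theta\|^2)$. Its gradient is Lipschitz uniformly in $n$, and

$$\theta_{n+1}=\theta_n-a_nr_n\nabla U_n(\theta_n)-a_n(b_n+\xi_n).$$

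Globally, $\|b_n\|\le Cc_n$ and $E[\|\xi_n\|^2|\mathcal F_n]\le Cc_n^{-2}U_n(\theta_n)$. Since $a_nr_n\to0$, the descent inequality gives

$$E[U_n(\theta_{n+1})|\mathcal F_n]\le\big(1+Ca_nc_n^2/r_n+Ca_n^2/c_n^2\big)U_n(\theta_n).$$

Also $U_{n+1}\le\big(1+C(r_n^{-1}-r_{n+1}^{-1})\big)U_n$, because $|L(\theta)|\le C(1+\|\theta\|^2)$. By (H.5), these three relative errors have finite sums. So $U_n(\theta_n)$ converges almost surely by the Robbins–Siegmund theorem [19]. The last assertion follows from Theorem 3.2. □

## 4 Sharpness of the Threshold

The example below has two parallel valleys that approach the solution set and slope in opposite directions. Rare large measurement errors move the iterate from one valley to the other.

**Theorem 4.1.** *Let $1/2<\alpha<1$, $0<\eta<\alpha$ and $3\alpha-2\gamma-\eta/2<2$. Take $\lambda=0$ and independent symmetric $\pm1$ perturbations. There exist a linear cost and four polynomial constraints on $\mathbb R^3$, independent symmetric errors with $\sup_nE\epsilon_n^2<\infty$, and deterministic starting points $\theta_{n_0}$ with the following property. With probability tending to one as $n_0\to\infty$, the iterates (4) are bounded, satisfy $P(\theta_n)\to0$, and do not converge.*

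*Moreover, $\sum_na_n\epsilon_n\Delta_n^{-1}/c_n$ converges almost surely, which is condition (C.3) of [1].*

*Proof. Step 1: the problem.* Write $\theta=(x,w,z)$ and $\psi(x)=1-(x-1)^2/100$. For an even integer $m$ and an integer $k\ge2$ with $2k>m$, let $L=-z$ and

$$q_1=z^m-w^2,\qquad q_{2,3}=2z^{m/2}\big(\pm w-\psi(\pm x)z^k\big),\qquad q_4=z-\tfrac12.$$

A feasible point with $z>0$ would satisfy $z^m\le w^2\le z^{2k}$, contradicting $z\le1/2$. So the solution set is the plane $z=0$.

Define the scales

$$\bar z_n=(mr_n)^{-1/(2m-1)},\qquad J_n=\bar z_n^k,\qquad\beta_n=a_nr_n\bar z_n^m,\qquad E_n=r_n\bar z_n^mJ_n^2.$$

Then

$$E_n\asymp n^{-e},\qquad J_n^2\asymp n^{-e-\eta(m-1)/(2m-1)},\qquad e=\frac{\eta(2k-m+1)}{2m-1}.$$

By hypothesis, $\max(0,\,2\alpha-2\gamma-1-\eta/2)<1-\alpha$. As $k$ varies, $e$ moves in steps of $2\eta/(2m-1)$. So for large $m$ we can choose $k$ as above with

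$$0<e<1-\alpha,\qquad e+\eta\,\frac{m-1}{2m-1}\ge2\alpha-2\gamma-1.\tag{14}$$

Fix $\delta\in(0,1-\alpha-e)$. Note that $\beta_n\to0$, $n\beta_n\to\infty$ and $e<\alpha$.

Let the $\chi_n$ be independent of each other and of the perturbations, equal to $\pm1$ with probability $1/(2n)$ each, and zero otherwise. Put

$$\epsilon_n=12c_nJ_{n+1}\chi_n/a_n.$$

By (14), $E\epsilon_n^2\asymp n^{2\alpha-2\gamma-1}J_n^2$ is bounded. The series in the last assertion converges absolutely almost surely, since $\sum J_n/n<\infty$.

Call $n$ a *kick* if $\chi_n\ne0$. A kick is *positive* if $-\chi_n\Delta_n^w=1$, and *negative* otherwise. Start at $\theta_{n_0}=(0,0,\bar z_{n_0})$.

*Step 2: rescaled recursions.* Put $u_n=w_n/J_n$ and $v_n=z_n/\bar z_n$. Choose $\kappa\in(0,0.1)$ so that $|v-1|\le\kappa$ implies $v^m,v^k\in[0.99,1.01]$. Consider the region

$$|x_n|\le2,\qquad|u_n|\le10,\qquad|v_n-1|\le\kappa.\tag{15}$$

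In this region, for large $n$, we have $q_1>0>q_4$ and

$$P=\tfrac12q_1^2+2z^mJ_n^2(d_+^2+d_-^2),\qquad d_\pm=[\pm u-\psi(\pm x)v^k]_+,$$

where $\psi(\pm x)v^k\in[0.9,1.01]$.

The gradient estimate is exactly $\hat g_n=(-\Delta_n^z+\epsilon_n/(2c_n))\Delta_n$. Substituting it in (4) gives

$$x_{n+1}=x_n+\tfrac2{25}a_nE_nv_n^{m+k}\big[(1-x_n)d_+-(1+x_n)d_-\big]+a_n\Delta_n^z\Delta_n^x-6J_{n+1}\chi_n\Delta_n^x,\tag{16}$$

$$u_{n+1}=u_n+\beta_nf_n+s_n-6\chi_n\Delta_n^w,\tag{17}$$

$$v_{n+1}=v_n+\frac{a_n}{\bar z_n}\big(1-v_n^{2m-1}+o(1)\big)-6\frac{J_{n+1}}{\bar z_{n+1}}\chi_n\Delta_n^z,\tag{18}$$

where

$$f_n=v_n^m\big(2u_n-4(d_+-d_-)\big)+o(1),\qquad s_n=a_n\Delta_n^z\Delta_n^w/J_{n+1}.$$

The $o(1)$ terms are uniform on (15). They collect terms of order $J_n^2/\bar z_n^m=\bar z_n^{2k-m}$, and the $O(1/n)$ relative changes of the scales. The latter are negligible compared with both $\beta_n$ and $a_n/\bar z_n$.

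For large $n$, the formula for $f_n$ gives

$$f_n\operatorname{sgn}u_n\ge\tfrac12\ \text{ if }1\le|u_n|\le\tfrac32,\qquad f_n\operatorname{sgn}u_n\le-\tfrac12\ \text{ if }|u_n|\ge3.\tag{19}$$

*Step 3: a good event.* With probability tending to one as $n_0\to\infty$, the following hold for all $n'>n\ge n_0$.

- **(a)** $\big|\sum_{n\le i<n'}s_i\big|\le0.1+\frac14\sum_{n\le i<n'}\beta_i$.
- **(b)** $\big|\sum_{n\le i<n'}a_i\Delta_i^z\Delta_i^x\big|\le0.1$, and $\sum_{i\ge n_0}6|\chi_i|J_{i+1}/\bar z_{i+1}\le\kappa/2$.
- **(c)** If $n$ is a kick, there is no kick in $(n,n+n^{1-\delta}]$. Both positive and negative kicks occur infinitely often.

For (a), the $s_i$ are independent and symmetric with deterministic magnitudes. For $i\ge n$ they satisfy $s_i^2\le\varrho_n\beta_i$, where $\varrho_n=Cn^{e-\alpha}$. The exponential supermartingale with parameter $1/(2\varrho_n)$ bounds the failure probability for a given $n$ by $2\exp(-1/(20\varrho_n))$. These bounds have a finite sum.

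For (b), use Kolmogorov's inequality with $\sum a_i^2<\infty$, and Markov's inequality with $\sum\bar z_i^{k-1}/i<\infty$.

For (c), the probability of two close kicks is at most $\sum_{n\ge n_0}n^{-1-\delta}$. The second Borel–Cantelli lemma gives the remaining statement.

*Step 4: the iterates stay in (15).* We argue by induction on the good event. Take $n_0$ so large that every increment of $x$ is at most $0.1$, every increment of $v$ is at most $\kappa/4$, and $|\beta_nf_n+s_n|\le0.1$.

The drift in (18) points toward $1$ when $|v_n-1|\ge\kappa/4$. By (b), $|v_n-1|\le\kappa$ persists. The drift in (16) points inward when $|x_n|\ge1$. By (b), $|x_n|\le2$ persists.

On a stretch without kicks, (a) and (19) have two consequences.

- While $|u|\ge3$, the change in $|u|$ is at most $0.1-\frac14\sum\beta_i$. In particular, once $|u|<3$, it stays at most $3.2$.
- While $1\le|u|\le3/2$, it decreases by at most $0.1$. In particular, once $u\ge3/2$, it stays at least $1.3$. The same holds for $-u$.

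Thus $|u_n|\le3.2$ at the first kick. If $|u_n|\le3.2$ at a positive kick, then $u_{n+1}\in[2.7,9.3]$. Until the next kick, $u$ stays in $[1.3,9.4]$. Since $n^{1-\delta}\beta_n\to\infty$, property (c) ensures that $u$ is below $3$ at some time before the next kick. So $|u|\le3.2$ again at that kick. Negative kicks are symmetric.

This completes the induction. In particular, the iterates are bounded and $w_n,z_n\to0$, so $P(\theta_n)\to0$.

*Step 5: oscillation.* After a positive kick at time $n$, we have $u_i\ge1.3$ for $n<i\le n+n^{1-\delta}$. During this period $d_-=0$ and $d_+\ge0.29$. As long as $x_i\le1/2$, the drift in (16) is therefore at least a fixed positive multiple of $a_iE_i$.

The sum of $a_iE_i$ over the period has order $n^{1-\delta-\alpha-e}$, which tends to infinity. By (b) and $|x_i|\le2$, the coordinate $x_i$ must exceed $1/2$ during every sufficiently late such period. In the same way it falls below $-1/2$ after every sufficiently late negative kick. By (c), $x_n$ does not converge. □

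For example, take $\alpha=0.8$ and $\gamma=0.15$. Theorem 3.2 applies for $0<\eta<0.2$, and Theorem 4.1 applies for $0.2<\eta<0.8$. In both ranges $\sum a_n^2/c_n^2<\infty$, $\sum a_nc_n^2<\infty$ and $a_nr_n\to0$, so these usual conditions do not detect the transition.

## 5 Conclusions and Remarks

For smooth tame problems with finite-variance noise, the uniqueness and sign conditions of [1] are not needed for convergence of bounded, asymptotically feasible runs. When $1/2<\alpha<1$, $0<\eta<\alpha$ and $\alpha+2\gamma>1$, convergence to a single point holds throughout this class if $\eta<6\alpha-4\gamma-4$. It can fail if $\eta>6\alpha-4\gamma-4$.

We have not settled the case of equality, the necessity of $\alpha+2\gamma>1$, or the necessity of (2) when $\alpha=1$. The errors in Theorem 4.1 are independent but not identically distributed, and a weaker condition than (2) may suffice for light-tailed noise. The absolute value penalty and data-driven multiplier updates, both discussed in [1], are not covered here.
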